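# The Growth Rate of a Continuous Quadratic Program

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction

Continuous programs with quadratic objective functions were studied on a fixed interval by M. A. Hanson [2] and A. Murakami [5]. We ask how fast the value of the program in [5, § 3] grows when the interval becomes long. Its objective function has one part of degree one and another of degree two, so the best way for a solution to grow depends on the size it has already reached.

For $0\le t\le s<\infty$, let $B(t)$ and $K(s,t)$ be $n\times m$ matrices, $D(t)$ a symmetric positive semidefinite $n\times n$ matrix, $c(t)$ an $n$ vector and $a(t)$ an $m$ vector, all with bounded Borel entries. Throughout we require:

(N. 1) *$a$, $c$ and $K$ are non-negative.*

(N. 2) *For some $\beta>0$, every entry of $B(t)$ is either $0$ or at least $\beta$, and no column of $B(t)$ vanishes.*

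Apart from $a\ge0$, these are the conditions of [5]. The program is:

$$\text{Minimize } f_T(x)=\int_0^T x(t)c(t)\,dt+\int_0^T x(t)D(t)x(t)\,dt$$
$$\text{subject to } x(t)\ge0,\quad x(t)B(t)\ge a(t)+\int_t^T x(s)K(s,t)\,ds\quad\text{a.e. on }[0,T].$$

Let $S_T$ be the set of bounded measurable feasible $x$, and put $V(T)=\inf_{S_T}f_T$. We never need the infimum to be attained.

Suppose first that the data are constant and that all entries of $a$, $c$ and $K$ are positive. There are two natural rates of von Neumann type:

$$\begin{aligned}\lambda_0&=\min\{\lambda;\ xK\le\lambda xB\text{ for some }x\ge0,\ x\ne0\},\\ \lambda_1&=\min\{\lambda;\ xK\le\lambda xB\text{ for some }x\ge0,\ x\ne0\text{ with }Dx=0\},\end{aligned}\tag{1}$$

where $\min\emptyset=\infty$. The corresponding balanced solutions cost at most constant multiples of $e^{2\lambda_0T}$ and $e^{\lambda_1T}$. If $\lambda_0<\lambda_1<\infty$, neither has the right order. We show that for $\lambda_1<\infty$ and $T\ge1$ the value lies between constant multiples of $e^{\gamma T}$, where $\gamma$ is the **harmonic mean**

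$$\gamma=\frac{2\lambda_0\lambda_1}{\lambda_0+\lambda_1}.$$

Moreover, every nearly optimal solution passes from one rate to the other at the time $\lambda_0T/(\lambda_0+\lambda_1)+O(1)$. For example, the infimum of $\int_0^T(x_1+x_2+x_1^2)\,dt$ under $x\ge0$ and $x_1+x_2\ge1+\int_t^T(x_1+3x_2)\,ds$ has the exact order $e^{3T/2}$.

This follows from THEOREM 3. That theorem allows time-dependent data, with $a,c,K$ uniformly positive and with a uniform error bound (N. 4). It determines $V(T)$ up to constant factors from two linear programs.

When $K$ has zero entries, the harmonic mean can be the wrong exponent. THEOREM 2 gives the exponent for *all* constant data satisfying (N. 1) and (N. 2). Unless $V$ vanishes identically, $T^{-1}\log V(T)$ converges, and a finite procedure computes the limit from finitely many von Neumann rates.

Balanced paths and their supporting prices are due to J. von Neumann [6], and decomposable models with several rates to J. G. Kemeny, O. Morgenstern and G. L. Thompson [4]. Growth rates of reducible controlled non-negative systems were studied by U. G. Rothblum and P. Whittle [8] and W. H. M. Zijm [9]. We use these ideas in § 2, together with the logarithmic scaling familiar from tropical mathematics. In [8], [9] and the turnpike theorem of R. Radner [7], the objective function is fixed and homogeneous. In the linear-quadratic turnpike theory of [1], solutions stay near a steady state and the value grows linearly. For our problem one must follow prices of different exponential orders as they overtake one another. To our knowledge, neither the question nor the harmonic mean law has appeared before.

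We write $|x|=\sum|x_i|$. The unit vectors are $e_j$, the indicator vector of a set $J$ is $\mathbf 1_J$, and $\mathbf 1$ is the vector of ones. The letter $C$ denotes positive constants which may change from line to line.

## § 2. Linear programs with prices of different orders

We recall two facts on linear inequalities.

*Farkas' lemma.* Let $\varphi,\varphi_1,\dots,\varphi_l$ be linear functionals and $\mathcal C$ a polyhedral convex cone. If $\varphi\le0$ at all points of $\mathcal C$ where every $\varphi_i\le0$, then $\varphi\le\sum y_i\varphi_i$ on $\mathcal C$ for some $y_i\ge0$.

*Hoffman's theorem* [3]. For each matrix $A$ there is $C$ such that the distance from $x$ to $\{y;\ Ay\le b\}$ is at most $C|(Ax-b)^+|$ whenever this set is non-empty.

Let $\Gamma$ be a set of $d$ indices, and let $\mathcal C\subset R_+^\Gamma\times R_+^\Gamma$ be a polyhedral convex cone such that:

(C. 1) *If $(r,k)\in\mathcal C$, $0\le\tilde r\le r$ and $\tilde k\ge k$, then $(\tilde r,\tilde k)\in\mathcal C$.*

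(C. 2) *$(\mathbf 1,k)\in\mathcal C$ for some $k$.*

A *path* is an absolutely continuous function $r$ with $(r(s),r'(s))\in\mathcal C$ a.e. Paths are non-decreasing, and their sums and positive multiples are paths. If $r$ is a path and $0\le\rho\le r(0)$, then $r-r(0)+\rho$ is also a path. For $\rho,p\ge0$ put

$$Q(s;\rho,p)=\inf\{r(s)\cdot p;\ r\text{ is a path with }r(0)=\rho\},\qquad P_j(s;p)=Q(s;e_j,p).$$

The vector $P(s;p)$ is non-decreasing in $s$ and $p$, and $P(0;p)=p$. The properties of paths give

$$d^{-1}\rho\cdot P(s;p)\le\max_j\rho_jP_j(s;p)\le Q(s;\rho,p)\le\rho\cdot P(s;p).\tag{2}$$

Cutting paths at time $s$, we deduce

$$d^{-1}P(s;P(u;p))\le P(s+u;p)\le P(s;P(u;p)).\tag{3}$$

Call $J\subset\Gamma$ *self-sufficient* if for every $j\in J$ there is $(e_j,k)\in\mathcal C$ with $k=0$ off $J$. The sets $\emptyset$ and $\Gamma$ are self-sufficient, and so are unions of self-sufficient sets. Fix $\Lambda>0$ such that $(\mathbf 1_J,\Lambda\mathbf 1_J)\in\mathcal C$ for all such $J$. Then $e^{\Lambda s}\mathbf 1_J$ is a path, and therefore

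$$P_j(s;p)\le d\,e^{\Lambda s}\max_{i\in J}p_i\qquad(j\in J).\tag{4}$$

Let $I\subset J$, with $J$ self-sufficient, and let $j\in J\setminus I$. A *$\lambda$-witness* for $(j,I,J)$ is a pair $(r,k)\in\mathcal C$ such that

$$r_j>0,\qquad k=0\text{ off }J,\qquad k_i\le\lambda r_i\text{ for }i\in J\setminus I.$$

Let $\chi_j(I,J)\in[0,\Lambda]$ be the infimum of the $\lambda>0$ for which a witness exists. This is the von Neumann rate of $j$ when the goods in $I$ are free and those outside $J$ are unavailable.

If $I_0\subset I\subset J_0\subset J$, where $J_0$ and $J$ are self-sufficient, and if $j\in J_0\setminus I$, then

$$\chi_j(I_0,J)\le\max\Big\{\chi_j(I,J_0),\ \max_{i\in I\setminus I_0}\chi_i(I_0,J)\Big\}.\tag{5}$$

Indeed, let $\lambda>\lambda'$ both exceed the right side. Take a $\lambda$-witness for $(j,I,J_0)$, and add large multiples of $\lambda'$-witnesses for $(i,I_0,J)$, $i\in I\setminus I_0$. The sum is a $\lambda$-witness for $(j,I_0,J)$.

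The coordinates of $\pi\in[-\infty,\infty)^\Gamma$ will be called *levels*. We say that $\pi$ is *admissible* if every set $\{i;\ \pi_i\le\ell\}$ is self-sufficient. For any $\pi$, the vector

$$\bar\pi_j=\min\{\max_{i\in J}\pi_i;\ J\text{ is self-sufficient},\ j\in J\}$$

is admissible. For admissible $\pi$ define the *speeds*

$$v_j(\pi)=\chi_j(\{i;\ \pi_i<\pi_j\},\{i;\ \pi_i\le\pi_j\}).$$

Levels equal to $-\infty$ are instead given speed $0$ and never change.

LEMMA. *From each admissible $\pi$ there starts a unique continuous trajectory $\pi(t)$, $t\ge0$, which has admissible values, consists of finitely many linear pieces, and has right derivative $v(\pi(t))$ everywhere.*

PROOF. A *block* is a maximal set of indices with a common finite level. Write a block of $\pi$ as $J\setminus I$, where $I$ is the set of indices below it. In $\pi+tv(\pi)$, for small $t>0$, this block splits according to the values of $\chi_j(I,J)$. Let $E$ be the part with value $\lambda$, let $I_1$ be the union of $I$ and the slower parts, and put $J_1=I_1\cup E$.

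Let $\varepsilon>0$ be small, and let $(r,k)$ be a $(\lambda+\varepsilon)$-witness for $(j,I,J)$, where $j\in J_1\setminus I$. If $i\in J\setminus I$ and $k_i>0$, then $r_i>0$, so the same pair is a witness for $i$. Hence $i\in J_1$, and $k=0$ off $J_1$. Since $I$ is self-sufficient, so is $J_1$. We also obtain $\chi_j(I_1,J_1)\le\lambda$ on $E$, and (5), applied to $I\subset I_1\subset J_1\subset J$, gives equality.

Thus $\pi+tv(\pi)$ is admissible and has the speeds $v(\pi)$ until two of its blocks meet. At that moment it is still admissible, because its sublevel sets are among the earlier ones, and we start a new piece.

To see that this process ends, list the blocks $E_1,E_2,\dots$ of a piece from the lowest upwards, with speeds $\sigma_1,\sigma_2,\dots$. Attach to the piece the word

$$(\sigma_1,-\#E_1,\sigma_2,-\#E_2,\dots).$$

At the end of the piece, let $E_h,\dots,E_l$ be the blocks in the lowest meeting, so that $\sigma_h>\sigma_{h+1}$. The blocks below them keep their members and their speeds. Let $I$ be the set of indices below $E_h$, and put $J=I\cup E_h\cup\dots\cup E_l$. By (5), $\chi_j(I,J)\le\sigma_h$ on $E_h$. A second use of (5) gives the same bound on $E_{h+1}$.

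Consequently the $h$-th block of the next piece either is slower than $\sigma_h$, or has speed $\sigma_h$ and contains $E_h\cup E_{h+1}$. The word therefore decreases lexicographically, and there are only finitely many words. Uniqueness holds because the slope of each piece is determined by its initial point. ∎

THEOREM 1. *Let $p^N\ge0$ satisfy $N^{-1}\log p^N\to\pi^0\in[-\infty,\infty)^\Gamma$ coordinatewise as $N\to\infty$. If $\pi(t)$ is the trajectory starting from $\bar\pi^0$, then*

$$N^{-1}\log P(Nt;p^N)\to\pi(t)\qquad\text{for every }t>0.$$

PROOF. (i) We first show that $N^{-1}\log P(d;p^N)\to\bar\pi^0$. The upper bound follows from (4). For the lower bound, fix $j$ with $\bar\pi_j^0>-\infty$ and put

$$J_0=\{i;\ \pi_i^0<\bar\pi_j^0\},\qquad J_{l+1}=\{i\in J_l;\ (e_i,k)\in\mathcal C\text{ for some }k\text{ vanishing off }J_l\}.$$

The set $J_d$ is a self-sufficient subset of $J_0$, so $j\notin J_d$. For $i\in J_l\setminus J_{l+1}$, Farkas' lemma gives $r_i\le C\sum_{h\notin J_l}k_h$ on $\mathcal C$.

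Along a path from $e_j$ put $R_l=\sum_{h\notin J_l}r_h$. Integrating the last inequality over $[s,s+1]$, we get $R_{l+1}(s)\le CR_l(s+1)$. As $R_d(0)=1$, it follows that $R_0(d)\ge C^{-1}$. Hence $P_j(d;p)\ge C^{-1}\min_{h\notin J_0}p_h$, as required.

(ii) Next we prove the theorem for admissible $\pi^0$ and small $t$. Coordinates of level $-\infty$ are covered by (4). Let $j$ have finite level $\ell$ and block $J\setminus I$, and put $\chi=\chi_j(I,J)$. Let $\ell^-$ and $\ell^+$ be the adjacent lower and higher levels, taken as $-\infty$ and $+\infty$ if absent.

For $\chi<\lambda\le\Lambda+1$, take a $\lambda$-witness $(r,k)$ with $r_j=1$. By (C. 1) we may suppose that $r=0$ off $J$. The function

$$e^{\lambda s}r+|k|e^{(\Lambda+1)s}\mathbf 1_I$$

is a path, because its derivative is at least $e^{\lambda s}k+\Lambda|k|e^{(\Lambda+1)s}\mathbf 1_I$. Therefore

$$\limsup N^{-1}\log P_j(Nt;p^N)\le\max\{\ell+\lambda t,\ \ell^-+(\Lambda+1)t\}.$$

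If $\chi=0$, the lower bound we need is $P_j\ge p_j$. Otherwise let $0<\lambda<\chi$. There is no $\lambda$-witness, so Farkas' lemma gives $y_i\ge0$ with

$$r_j\le\sum_{i\in J\setminus I}y_i(k_i-\lambda r_i)+\sum_{i\notin J}y_ik_i\qquad\text{on }\mathcal C.$$

Along a path from $e_j$ put $G=\sum_{i\notin I}y_ir_i$ and $H=\sum_{i\notin J}y_ir_i$. Then $G'\ge1+\lambda(G-H)$. Since $H$ is non-decreasing, for every $s$ either $H(s)\ge1/(2\lambda)$ or $G(s)\ge(e^{\lambda s}-1)/(2\lambda)$. Thus

$$\liminf N^{-1}\log P_j(Nt;p^N)\ge\min\{\ell^+,\ \ell+\lambda t\}.$$

Letting $\lambda\to\chi$ in both estimates, we find the limit $\ell+\chi t$ for all small $t$.

(iii) In the general case put $\pi^N(t)=N^{-1}\log P(d+Nt;p^N)$. By (i), $\pi^N(0)\to\pi(0)$. Let $t^*$ be the supremum of the $t$ such that $\pi^N\to\pi$ pointwise on $[0,t]$, and suppose that $t^*<\infty$. For $0\le t<t^*$, monotonicity, (3) and (4) give

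$$\pi(t)\le\liminf\pi^N(t^*)\le\limsup\pi^N(t^*)\le\pi(t)+\Lambda(t^*-t)\mathbf 1.$$

So convergence holds at $t^*$. Applying (ii) to the vectors $P(d+Nt^*;p^N)$ and using (3), we extend it beyond $t^*$, a contradiction. Finally, the shift by $d$ can be dropped for $t>0$, since $P$ is monotone in time and $\pi$ is continuous. ∎

## § 3. Quadratic programs with constant coefficients

In this section the data are constant. To apply § 2, we record the two parts of the cost by two additional indices. Let $\Gamma=\{0,1,\dots,m,*\}$, and let $\mathcal C$ consist of the pairs $(r,k)\ge0$ for which some $x\ge0$ satisfies

$$(xB)_j\ge r_j,\quad(xK)_j\le k_j\quad(1\le j\le m),\qquad xc\le k_0,\qquad|Dx|\le k_*.\tag{6}$$

This cone is polyhedral and satisfies (C. 1) and (C. 2).

For $\alpha\ge0$, let $\pi^\alpha$ have level $0$ at the index $0$, level $\alpha$ at $*$, and level $-\infty$ elsewhere. Let $\pi(t;\alpha)$ be the trajectory of the LEMMA starting from $\bar\pi^\alpha$, and put

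$$F(t,\alpha)=\max\{\pi_j(t;\alpha);\ 1\le j\le m,\ a_j>0\},$$

where $\max\emptyset=-\infty$.

THEOREM 2. *Let the data be constant and satisfy* (N. 1) *and* (N. 2). *Unless $V$ vanishes identically, the limit $\gamma=\lim_{T\to\infty}T^{-1}\log V(T)$ exists and is the unique non-negative root of*

$$\gamma=F(1,\gamma/2).$$

*It belongs to the field generated over the rationals by the finitely many numbers $\chi_j(I,J)$. In particular, it is algebraic if the data are algebraic.*

PROOF. Extend $a$ by zero to $\Gamma$, and put $U(T,\theta)=Q(T;a,e_0+\theta e_*)$ for $\theta>0$. We claim that

$$U(T,\theta)-C\theta^2T\le V(T)\le U(T+1,\theta)+C\theta^{-2}U(T+1,\theta)^2.\tag{7}$$

The seminorms $|Dx|$ and $(xDx)^{1/2}$ have the same kernel and are therefore equivalent. Each $x\in S_T$ defines the path

$$r(s)=a+\int_{T-s}^T(xc,\ xK,\ |Dx|)\,dt.$$

Since $\theta|Dx|\le xDx+C\theta^2$, the left inequality follows.

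Conversely, let $r$ be a path from $a$ on $[0,T+1]$. Let $x(s)$ be the solution of (6) for $(r(s),r'(s))$ with least Euclidean norm. By Hoffman's theorem it depends continuously on $(r,r')$ and satisfies $|x|\le C(|r|+|r'|)$, so it is integrable. Put $\tilde x(s)=\int_s^{s+1}x$ and $\tilde r(s)=\int_s^{s+1}r$. In the coordinates $1,\dots,m$ we have

$$\tilde xB\ge\tilde r,\qquad\tilde r'\ge\tilde xK,\qquad\tilde r(0)\ge a.$$

Hence the continuous function $\tilde x(T-t)$ belongs to $S_T$. Its linear cost is at most $r_0(T+1)$. Both $\sup|D\tilde x|$ and $\int_0^T|D\tilde x|$ are at most $r_*(T+1)$, so its quadratic cost is at most $Cr_*(T+1)^2$. This proves (7).

If $F$ takes the value $-\infty$, then the support of $a$ lies in a self-sufficient subset of $\{1,\dots,m\}$. In that case $U=0$ by (2) and (4), and $V=0$ by (7). We may thus suppose that $F\ge0$.

By THEOREM 1 and (2),

$$N^{-1}\log U(Nt,e^{\alpha N})\to F(t,\alpha)\qquad(t>0).$$

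It follows that $F(\kappa t,\kappa\alpha)=\kappa F(t,\alpha)$ for $\kappa>0$. Since $U$ is non-decreasing in $\theta$ and $U/\theta$ is non-increasing, we also have

$$0\le F(1,\alpha')-F(1,\alpha)\le\alpha'-\alpha\qquad(\alpha'\ge\alpha).$$

Hence $F(1,\gamma/2)-\gamma$ has exactly one zero $\gamma\ge0$.

Taking $\theta=e^{\gamma T/2}$ on the right of (7), we get $\limsup T^{-1}\log V(T)\le\gamma$. If $0\le\alpha<\gamma/2$, then $F(1,\alpha)>2\alpha$, and the left of (7) with $\theta=e^{\alpha T}$ gives $\liminf T^{-1}\log V(T)\ge F(1,\alpha)$. For $\gamma>0$ we let $\alpha$ increase to $\gamma/2$. For $\gamma=0$ the lower bound holds because $V$ is non-decreasing and not identically zero.

If $\gamma>0$, homogeneity shows that $t=1/\gamma$ is the only positive solution of $F(t,1/2)=1$. By the construction in the LEMMA, $F(\cdot,1/2)$ is piecewise linear with coefficients in the stated field, so $\gamma$ lies in that field. For algebraic data, the numbers $\chi_j(I,J)$ are algebraic by the Tarski–Seidenberg theorem. ∎

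REMARK 1. Let all entries of $K$ and $c$ be positive, and let $a\ne0$. The indices $0$ and $*$ have speed zero, and the indices $1,\dots,m$ move together. If $\lambda_1<\infty$, they start at level $0$, move with speed $\lambda_1$ up to level $\alpha$, and continue with speed $\lambda_0$. If $\lambda_1=\infty$, they start at level $\alpha$ with speed $\lambda_0$. Thus

$$F(1,\alpha)=\alpha+\lambda_0(1-\alpha/\lambda_1)\qquad(0\le\alpha\le\lambda_1),$$

and $\gamma=2/(\lambda_0^{-1}+\lambda_1^{-1})$.

REMARK 2. Zero entries can change the answer. Take

$$B=\begin{pmatrix}1&0\\1&0\\0&1\end{pmatrix},\quad K=\begin{pmatrix}2&1\\4&0\\0&1\end{pmatrix},\quad D=\operatorname{diag}(0,0,1),\quad c=\mathbf 1,\quad a=(1,0).$$

The linear program obtained by deleting the quadratic term has growth rate $2$. The one obtained by requiring $Dx=0$ has growth rate $4$. The index $1$ starts at level $0$ with speed $4$, and the index $2$ starts at level $\alpha$ with speed $1$. They meet at time $\alpha/3$, after which the index $1$ has speed $2$. Hence $F(1,\alpha)=2+2\alpha/3$ for $\alpha\le3$, and $\gamma=3$. The harmonic mean of $2$ and $4$ is $8/3$.

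## § 4. A class of programs with variable coefficients

We now allow arbitrary dependence on time, and add two conditions.

(N. 3) *All entries of $a$, $c$ and $K$ are at least $\beta$.*

(N. 4) *There is $\eta$ such that for every $t$ and $x\ge0$ some $y\ge0$ satisfies*

$$D(t)y=0,\qquad yB(t)\ge xB(t),\qquad|y-x|\le\eta|D(t)x|.$$

By Hoffman's theorem, (N. 4) holds if $(B(t),D(t))$ takes finitely many values and each value admits $y\ge0$ with $Dy=0$ and all entries of $yB$ positive. By choosing the nearest point in the Euclidean norm and enlarging $\eta$, we may take $y$ measurable in $(t,x)$.

We suppose that $\beta\le1$, let $L\ge1$ bound all entries of the data, and put $\nu=\beta/L$. In THEOREM 3 and its proof, constants depend only on $n,m,\beta,L,\eta$. The relation $X\asymp Y$ means $C^{-1}Y\le X\le CY$.

For $0\le s\le t$, let $\Phi(s,t)$ be the value of the following linear program in integrable functions:

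$$\text{Minimize }1+\int_s^t|x|\quad\text{subject to }x\ge0,\quad x(\sigma)B(\sigma)\ge\mathbf 1+\int_\sigma^tx(u)K(u,\sigma)\,du\ \text{ a.e. on }[s,t].$$

Let $\Psi(s,t)$ be its value under the additional constraint $D(\sigma)x(\sigma)=0$. For $\Theta=\Phi$ or $\Psi$ and $s\le t\le u$, we have

$$e^{\nu(t-s)}\le\Theta(s,t)\le e^{C(t-s)},\qquad\beta\,\Theta(s,t)\Theta(t,u)\le\Theta(s,u)\le L\,\Theta(s,t)\Theta(t,u).\tag{8}$$

To verify the first pair, put $\mu(\sigma)=1+\int_\sigma^t|x|$ for a feasible $x$. The right sides of the constraints lie between $\beta\mu$ and $L\mu$, so $-\mu'\ge\nu\mu$. This gives the lower bound. Applying (N. 4) to $x=\mathbf 1$, we obtain a bounded $b(\sigma)\ge0$ with $Db=0$ and $bB\ge\beta\mathbf 1$. With $A=(L/\beta)\sup|b|$, the function $(L/\beta)e^{A(t-\sigma)}b(\sigma)$ is feasible and gives the upper bound.

For the second pair, write $M=1+\int_t^u|x|$. If $x$ is feasible on $[s,u]$, then $x/(\beta M)$ is feasible on $[s,t]$. Conversely, if $x$ is feasible on $[t,u]$ and $y$ on $[s,t]$, then $x$ continued by $LMy$ is feasible on $[s,u]$. These two facts give the two inequalities.

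Define

$$\tau=\tau(T)=\inf\{t\in[0,T];\ \Psi(0,t)\ge\Phi(t,T)\}.$$

By (8), moving an endpoint by at most $1$ changes $\Phi$ and $\Psi$ by bounded factors. Hence $\Psi(0,\tau)\asymp\Phi(\tau,T)$.

THEOREM 3. *Assume* (N. 1)–(N. 4) *and let $T\ge1$. Then*

$$V(T)\asymp\Phi(\tau,T)^2\asymp\Psi(0,\tau)^2.$$

*If $x\in S_T$ and $f_T(x)\le2V(T)$, then $\mu(t)=1+\int_t^T|x|$ satisfies*

$$\mu(t)\asymp\Phi(t,T)\quad(\tau\le t\le T),\qquad\mu(t)\asymp\Phi(\tau,T)\Psi(t,\tau)\quad(0\le t\le\tau).$$

PROOF. Put $R=\Phi(\tau,T)$.

(i) We show that $V(T)\le CR^2$. Choose $x$ feasible for $\Phi(\tau,T)$ such that $\mu(t)=1+\int_t^T|x|$ has $\mu(\tau)\le2R$. Set

$$\hat x_i(t)=\min\{x_i(t),\ L\mu(t)/\beta\}.$$

This truncation preserves feasibility. The right sides do not increase, and by (N. 2) each left side either is unchanged or remains at least $L\mu(t)$. Moreover $|\hat x(t)|\le CRe^{-\nu(t-\tau)}$. Hence $L\hat x$ meets the constraints of $S_T$ on $[\tau,T]$ at a cost of at most $CR^2$.

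On $[0,\tau]$ continue it by $2L^2Ry$, where $y$ is feasible for $\Psi(0,\tau)$ and $\int|y|\le2\Psi(0,\tau)$. All the constraints then hold. This part has linear cost at most $CR^2$ and no quadratic cost. If $y$ is unbounded, apply the same truncation to it on the set where $|y|>M$. The new values there are bounded independently of $M$, so the quadratic cost thus created tends to zero as $M\to\infty$.

(ii) Let $x\in S_T$, $f=f_T(x)$ and $\mu(t)=1+\int_t^T|x|$. The arguments for (8) give

$$-\mu'\ge\nu\mu,\qquad\mu(s)\ge\beta\mu(t)\Phi(s,t)\quad(s\le t).\tag{9}$$

The main estimate is

$$\mu(s)\ge\big(\beta\mu(t)-C_1\sqrt f\,\big)\Psi(s,t)\qquad(0\le s\le t\le T).\tag{10}$$

To prove it, let $y(\sigma)$ correspond to $x(\sigma)$ by (N. 4). For the integers $l\ge0$ with $t_l=t-l>s$, put

$$\varepsilon_l=\int_{\max(s,\,t_l-1)}^{t_l}|y-x|.$$

Since $|Dx|^2\le C\,xDx$, Schwarz's inequality gives $\varepsilon_l\le C\sqrt f$. Almost everywhere on $[s,t]$,

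$$y(\sigma)B(\sigma)\ge\Big(\beta\mu(t)-L\sum_{t_l>\sigma}\varepsilon_l\Big)\mathbf 1+\int_\sigma^ty(u)K(u,\sigma)\,du.$$

Choose $z_l$ feasible for $\Psi(s,t_l)$ with $\int|z_l|\le2\Psi(s,t_l)$, and extend it by zero. Put $z=y+L\sum\varepsilon_lz_l$. Then $z/(\beta\mu(t))$ is feasible for $\Psi(s,t)$, and so

$$\beta\mu(t)(\Psi(s,t)-1)\le\int_s^t|z|\le\mu(s)-\mu(t)+C\sqrt f\,\sum_l\Psi(s,t_l).$$

By (8), $\Psi(s,t_l)\le\beta^{-1}e^{-\nu l}\Psi(s,t)$. Summing over $l$ and using $\beta\le1$, we obtain (10).

Since $f\ge\beta(\mu(0)-1)$ and $\mu(0)\ge e^\nu$, we have $\mu(0)\le Cf$. Thus (10) with $s=0$ gives

$$\mu(t)\le C\big(\sqrt f+f/\Psi(0,t)\big).\tag{11}$$

By (9), $\mu(\tau)\ge\beta R$. Therefore $R\le C(\sqrt f+f/R)$, which implies $f\ge C^{-1}R^2$. This proves the first assertion.

(iii) Suppose now that $f\le2V(T)$, so that $f\asymp R^2$. For $t\le\tau$, (11) and (8) give $\mu(t)\le CR\,\Psi(t,\tau)$. In particular $\mu(\tau)\le CR$. For $t\ge\tau$, (9) and (8) then give

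$$\beta\Phi(t,T)\le\mu(t)\le\frac{\mu(\tau)}{\beta\Phi(\tau,t)}\le C\Phi(t,T).$$

It remains to bound $\mu$ from below on $[0,\tau]$. Choose a constant $l>0$ such that $\beta^2e^{\nu l}R-C_1\sqrt f\ge R$. If $0\le t\le\tau-l$, then $\mu(\tau-l)\ge\beta e^{\nu l}R$ by (9). Hence (10) and (8) give

$$\mu(t)\ge R\,\Psi(t,\tau-l)\ge C^{-1}R\,\Psi(t,\tau).$$

For the other $t\in[0,\tau]$ we have $\Psi(t,\tau)\le C$ and $\mu(t)\ge\beta R$. ∎

COROLLARY. *Assume* (N. 1)–(N. 4), *and let the data have a common period $\omega$, with $K(s+\omega,t+\omega)=K(s,t)$. Then there are $0<\lambda_0\le\lambda_1<\infty$ such that $\Phi(s,t)\asymp e^{\lambda_0(t-s)}$ and $\Psi(s,t)\asymp e^{\lambda_1(t-s)}$. For $T\ge1$,*

$$V(T)\asymp\exp\Big(\frac{2\lambda_0\lambda_1}{\lambda_0+\lambda_1}\,T\Big),\qquad\tau(T)=\frac{\lambda_0}{\lambda_0+\lambda_1}\,T+O(1),$$

*with constants depending only on the data. In particular, this holds with the rates* (1) *for constant data satisfying* (N. 2), *if all entries of $a,c,K$ are positive and the second rate in* (1) *is finite.*

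PROOF. By (8) and periodicity, $u_l=\log\Theta(0,l\omega)$ satisfies $|u_{k+l}-u_k-u_l|\le C$. Hence $u_l=\lambda l\omega+O(1)$ for some $\lambda$, and (8) gives $\Theta(s,t)\asymp e^{\lambda(t-s)}$ with $\lambda\ge\nu$. The relation $\Psi(0,\tau)\asymp\Phi(\tau,T)$ becomes $\lambda_1\tau=\lambda_0(T-\tau)+O(1)$, and THEOREM 3 gives the order of $V(T)$.

In the constant case, (N. 3) holds after decreasing $\beta$, and (N. 4) follows from Hoffman's theorem. We identify the rates by von Neumann's argument. Let $X$ be the cone $\{x\ge0\}$ or $\{x\ge0;\ Dx=0\}$, and let $\lambda$ be the corresponding number in (1), attained at $x^*$. All entries of $x^*B$ are positive, so we may suppose that $x^*B\ge\mathbf 1$. Then $e^{\lambda(t-\sigma)}x^*$ is feasible, and $\Theta(s,t)\le Ce^{\lambda(t-s)}$.

By the minimality of $\lambda$, no $x\in X$ makes all entries of $x(K-\lambda B)$ negative. Separation gives $w\ge0$, $w\ne0$, with $xKw\ge\lambda xBw$ on $X$. For any feasible $x$, the function $g(\sigma)=(\mathbf 1+\int_\sigma^txK)w$ therefore satisfies $-g'\ge\lambda g$. Hence $\Theta(s,t)\ge L^{-1}e^{\lambda(t-s)}$. ∎
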